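# Selective Annotation: Well-Connected Classes Can Need Exponentially Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage-based annotation certifies a dataset by placing every sample near an annotated one. In $d$ dimensions this can take exponentially many annotations. A natural hope is that far fewer suffice when each class is one well-connected cluster. We show that this fails in the worst case.

Let the classes lie in the unit ball of $\mathbb R^d$ at mutual distance at least 1, each with Poincaré constant at most $\sigma^2/d$. The sphere has $\sigma\approx1$. Already for $\sigma^2=O(\log d)$, there are such classes for which datasets of up to $\exp(\Omega(d/\log d))$ samples allow essentially no saving: the normalized cross-entropy accuracy of any procedure is at most about the fraction that it annotates. For $\sigma=d^\alpha$ with fixed $0<\alpha\le1/2$, the bound becomes $\exp(\Omega(\alpha d))$, which matches coverage up to the constant in the exponent. For large constant $\sigma$ it is $d^{\exp(\Omega(\sigma^2))}$. In contrast, $d^{O(\sigma^2)}$ annotations achieve any fixed error rate when the classes are $\sigma$-Lipschitz images of $N(0,I_d/d)$. The lower bounds are information-theoretic. They extend to weak supervision of bounded description length, to noisy augmented views, and to learning distributions under a Poincaré inequality.

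*Key words:* selective annotation, cluster assumption, expansion, Poincaré inequality, sample complexity

## 1 Introduction

Selective annotation labels a whole dataset from human answers on a small part of it. Wu, Liu, Chen and Fan [1] certify the result by coverage. If the label distribution is Lipschitz in the embedding, each annotated sample vouches for a ball around it, and annotation stops once these balls contain the dataset. This says when to stop, but not how many annotations are necessary.

The distinction matters in high dimension. Independent points on the unit sphere are about $\sqrt2$ apart, so coverage by small balls annotates all of them. Yet a Lipschitz function is almost constant on most of the sphere, so one annotation would have sufficed. Coverage ignores the fact that the sphere has no bottleneck.

*Connected classes.* The absence of bottlenecks is a standard assumption in semi-supervised learning, stated as expansion or as a spectral gap [6–8]. It makes the classes identifiable from the unlabeled *distribution*. Existing guarantees for a finite *dataset* either take exponentially many samples [4, 5], or also assume that a model of bounded complexity captures the classes [7, 8]. This leaves a basic question:

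> *If the classes are far apart, and each is nearly as well connected as a sphere, can a dataset of feasible size be labeled with few annotations?*

We answer it in the negative. Connectivity is measured by a parameter $\sigma$, where $\sigma=1$ is the Gaussian value and smaller is better.

(1) *An exponential lower bound.* At $\sigma^2=O(\log d)$, there are instances on which each annotation buys only its own label, for datasets of up to $\exp(\Omega(d/\log d))$ samples. For large constant $\sigma$, the corresponding size is $d^{\exp(\Omega(\sigma^2))}$.

(2) *Worst-case optimality of coverage.* For $\sigma=d^\alpha$ with fixed $0<\alpha\le1/2$, the worst-case annotation cost is $\exp(\Theta(d))$, as it is without any connectivity. The dataset size at which one annotation per class starts to suffice is also $\exp(\Theta(d))$.

(3) *Expansion is weaker than its usual examples.* Lipschitz images of Gaussians need only $d^{O(\sigma^2)}$ annotations. At $\sigma^2=O(\log d)$ this is quasi-polynomial, while general classes with the same connectivity need nearly exponentially many.

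(4) *Consequences.* Short labeling rules and noisy augmented views do not remove the obstacle. Also, when a distribution with Poincaré constant 1 is estimated in Wasserstein distance, $\exp(cd/\log d)$ samples improve the worst-case error of one sample by a factor of at most $O(\sqrt{\log d})$.

Our bounds are asymptotic and worst-case. We do not determine whether, for each fixed $\sigma$, some polynomial number of annotations suffices.

*Organization.* Section 2 discusses earlier work. Section 3 states the problem and the main theorem, and Section 4 builds the hard instances. Section 5 gives upper bounds, Section 6 draws consequences, and Section 7 concludes. Full proofs are in the appendices.

## 2 Related Work

*Coverage-based selection* [1–3] bounds the loss on unannotated samples through their distance to annotated ones. We ask whether any procedure can do substantially better once connectivity is promised.

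*Cluster and expansion assumptions.* Rigollet [4] and Singh, Nowak and Zhu [5] recover clusters nonparametrically. Balcan, Blum and Yang [6] use expansion for co-training. Wei, Shen, Chen and Ma [7] use it for self-training, and HaoChen et al. [8] use spectral conditions for contrastive learning.

The closest setting is that of [7]. It gives polynomial sample bounds when a neural network of bounded complexity separates the classes with a large margin. Our instances satisfy its expansion and separation conditions, and so show that a complexity assumption cannot be dropped. Saunshi et al. [9] argue that inductive bias is needed when augmentations barely overlap. Our classes, in contrast, are well connected.

*Mixtures and manifolds.* Mixtures with Poincaré components [10] or bounded covariances [11] can be clustered when their means are separated. Our classes have equal means and separated supports. The manifold lower bounds of [12, 13] are built on long winding curves, and do not provide spectral gaps of the size considered here. On the positive side,izeul and Klartag [14] learn Lipschitz functions under Gaussian and some other log-concave measures from polynomially many samples.

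*Tools.* Quotienting by a code or lattice to improve a Poincaré inequality is an idea of Khot and Naor [15]. Barak et al. [16] use codes to build graphs with many large eigenvalues. We also use lattice averaging [17] and random projections of manifolds [18–20]. What we add is a trade-off: a quotient torus can carry exponentially many low-energy features, evenly spread over directions, while needing only logarithmically more ambient dimensions than it has itself.

## 3 Selective Annotation with Connected Classes

### 3.1 The Problem

*Connectivity.* A probability measure $Q$ on $\mathbb R^d$ has *Poincaré constant* at most $a$ if
$$\operatorname{Var}_Q(g)\le a\,\mathbb E_Q|\nabla g|^2$$
for all Lipschitz $g$. Here $|\nabla g|$ is the local Lipschitz constant. We call $Q$ *$\sigma$-connected* if this holds with $a=\sigma^2/d$. The Gaussian $N(0,I_d/d)$ has $\sigma=1$, and the uniform measure on the unit sphere has $\sigma^2=d/(d-1)$.

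*Instances.* Fix a number $C\ge2$ of classes. A *$\sigma$-connected instance* consists of $\sigma$-connected measures $Q_1,\dots,Q_C$ on the unit ball, with supports at pairwise distance at least 1.

The one-hot label is then $\sqrt2$-Lipschitz on the supports. By Kirszbraun's theorem and projection onto the simplex, it extends to a $\sqrt2$-Lipschitz label distribution on $\mathbb R^d$. Thus the smoothness assumption of [1] holds.

*Datasets and accuracy.* Draw $y_1,\dots,y_n$ uniformly from $[C]$ and draw $x_i\sim Q_{y_i}$, independently for each $i$. For predicted distributions $p_1,\dots,p_n$ on $[C]$, we use the normalized cross-entropy accuracy of [1]:
$$\mathrm{acc}=1-\frac1{n\ln C}\sum_{i=1}^n\ln\frac1{p_i(y_i)}.$$

*Problem.*

- *Input:* the unlabeled dataset $D=(x_1,\dots,x_n)$ and $b$ answers from $[C]$.
- *Output:* predictions $p_1,\dots,p_n$.
- *Objective:* high accuracy with a small budget $b$.

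A *procedure with budget $b$* is any randomized map from these inputs to outputs. For lower bounds, the answers may be chosen by a helper who knows the instance, the labels and the procedure's coins. Adaptive annotation of $b$ samples is a special case.

Annotating $b\le n$ samples and predicting uniformly on the others gives accuracy $b/n$. We show that this can be essentially optimal.

### 3.2 The Lower Bound: An Overview

**Theorem 1:** *There are absolute constants $A,c>0$ such that the following holds for fixed $C$ and all sufficiently large $d$. Let*
$$N(d,\sigma)=\begin{cases}d^{\,\exp(c\sigma^2)}&\text{if }A\le\sigma^2\le\ln d,\\[4pt] \exp\!\Big(\dfrac{c\,d}{\ln d}\,\ln\dfrac{2\sigma^2}{A\ln d}\Big)&\text{if }A\ln d\le\sigma^2\le d.\end{cases}$$
*For $\sigma$ in either range there is a distribution over $\sigma$-connected instances such that, for all $n\le N(d,\sigma)$, all $s>0$ and every procedure with budget $b$,*
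$$\Pr\Big[\mathrm{acc}\ge\frac{b+s}{n}\Big]\le C^{-s}+d^{-1/2}.\qquad\square$$

The probability is over the instance, the dataset and the coins. By averaging, the bound holds for each procedure on some fixed instance. Between the two ranges, the bound for $\sigma^2=\ln d$ still applies.

The logarithmic loss in connectivity comes only from the ambient dimension. At $\sigma^2=A\ln d$, each of our classes is a smoothly immersed torus of dimension $m=\Theta(d/\log d)$. Its Poincaré constant is $O(1/m)$, the order attained by the unit sphere of that dimension.

The following standard fact (cf. [21]) links connectivity to expansion.

**Lemma 2:** *Let $Q$ have Poincaré constant at most $a>0$. If $U$ and $V$ are at distance at least $\rho$, then*
$$Q(U)Q(V)\le\frac a{\rho^2}\big(1-Q(U)-Q(V)\big).$$
*Hence if $Q(U)\le1/2$, the $2\sqrt a$-neighborhood of $U$ has measure at least $\frac32Q(U)$.* $\square$

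In the terminology of [7], our classes have $(1/2,3/2)$-expansion for perturbations of radius $\sigma/\sqrt d$. The Gaussian example there uses radius $1/(2\sqrt d)$.

## 4 Constructing Hard Instances

### 4.1 Objective and Overview

We take each class to be the image of a torus under a random combination of Fourier features. Three requirements compete.

- *Hiding.* There must be many features, so that a sample reveals almost nothing about the others.
- *Connectivity.* The features must vary about as slowly as any nonconstant function on the torus.
- *Separation.* The torus must be small enough for independent images to stay apart.

**Example 1:** On the standard $m$-torus, the frequencies of squared length $4r$ provide at least $(m/2r)^{4r}$ features. But the torus also has frequencies of length 1. These slow modes cost a factor of order $r$ in the resulting bound on the Poincaré constant. $\square$

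We remove the slow modes by identifying points that differ by a suitable translation. This deletes every nonzero frequency of squared length at most $r$, and keeps many of squared length $4r$. The remaining cost is a factor of order $\log r$ in the ambient dimension. Replacing $r$ by $\log r$ is the source of the exponential gain.

### 4.2 Deriving the Bound

*(1) Choosing frequencies.* For positive integers $r,w$, let
$$B_r=\{\xi\in\mathbb Z^m:0<|\xi|^2\le r\},\qquad S_w=\{\xi\in\mathbb Z^m:|\xi|^2=w\}.$$

**Lemma 3:** *Let $p>\max(r,w,4|B_r|)$ be a prime with $|S_w|\ge16m^2p$. There is $h\in\mathbb Z^m$ such that the lattice*
$$\Lambda=\{\xi\in\mathbb Z^m:\langle h,\xi\rangle\equiv0\pmod p\}$$
*is disjoint from $B_r$ and has the following property. If $\Xi$ contains one vector from each pair $\pm\xi$ in $\Lambda\cap S_w$, then $M:=|\Xi|\ge|S_w|/(4p)$ and*
$$\frac{w}{3m}I\preceq\frac1M\sum_{\xi\in\Xi}\xi\xi^{\top}\preceq\frac{3w}{m}I.\tag{1}$$

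**Proof sketch:** Choose $h$ at random. A union bound removes $B_r$, and pairwise independence gives the other claims. $\square$

*(2) Embedding the classes.* On $\mathbb T=(\mathbb R/2\pi\mathbb Z)^m$ define the unit vector
$$\Phi(z)=M^{-1/2}\big(\cos\langle\xi,z\rangle,\ \sin\langle\xi,z\rangle\big)_{\xi\in\Xi}\in\mathbb R^{2M}.$$
Let $G_1,\dots,G_C$ be independent $d\times2M$ matrices with independent $N(0,1/d)$ entries. Put $f_j=G_j\Phi/1.1$, and let $Q_j$ be the law of $f_j(z)$ for uniform $z\in\mathbb T$.

**Lemma 4:** *There is an absolute constant $A_0\ge1$ with the following property. If $d\ge A_0m\ln(2w)$, then with probability at least $1-2C^2e^{-\Omega(d)}$:*

- *each $f_j$ is an immersion into the unit ball;*
- *the images are at pairwise distance at least 1; and*
- *each $Q_j$ has Poincaré constant at most $3w/(mr)$.*

**Proof sketch:** The values and derivatives of $\Phi$ form sets of metric entropy $O(m\log 2w)$. A Gaussian matrix with this many rows nearly preserves their norms, however large $M$ is. The Poincaré bound follows from (1) and $\Lambda\cap B_r=\emptyset$. $\square$

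The *hard distribution* is the law of $(Q_1,\dots,Q_C)$ conditioned on this event.

*(3) Hiding the classes.* The features of independent points are almost orthogonal.

**Lemma 5:** *Under the assumptions of Lemmas 3 and 4, let $d$ be sufficiently large and $n\le\sqrt M/d$. Fix any $y_1,\dots,y_n$. Draw an instance from the hard distribution, and then independent $x_i\sim Q_{y_i}$. The law of $(x_1,\dots,x_n)$ is within $d^{-1/2}$, in total variation, of that of $n$ independent $N(0,I_d/(1.21d))$ vectors.*

**Proof sketch:** Before the conditioning, the data are jointly Gaussian given their torus positions. Correlations between distinct samples have mean square at most $1/(2M)$. $\square$

*(4) Bounding the accuracy.* By Lemma 5, the labels are almost independent of $D$. Hence $b$ answers can account for only about $b$ labels. Appendix E makes this precise and chooses the parameters that give Theorem 1.

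## 5 When Annotation Can Be Saved

The next two results use standard arguments. They show how tight Theorem 1 is.

*Coverage and linkage.* Coverage uses only separation. Connectivity helps once the dataset is exponentially large.

**Proposition 6:** *Consider any $\sigma$-connected instance with $\sigma\le\sqrt d$.*

*(a) At most $\min(n,3^d)$ annotations give accuracy 1.*

*(b) Let $0<\delta\le1/50$ and $R=17^dC/\delta$. If $n\ge R\ln R$, then $C$ annotations give expected accuracy at least $1-10\delta$.*

**Proof sketch:** For (a), annotate a maximal 1-separated subset. For (b), link samples at distance less than 1. Lemma 2 forces a giant component in each class. $\square$

For $\sigma=d^\alpha$ with fixed $0<\alpha\le1/2$, we have $N(d,\sigma)\ge e^{c\alpha d}$ for large $d$. In this regime both the bound $3^d$ in (a) and the dataset size in (b) are optimal, up to the constant in the exponent.

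*Generated classes.* Call an instance *$\sigma$-generated* if each class is the image of $N(0,I_d/d)$ under a $\sigma$-Lipschitz map. Such an instance is $\sigma$-connected.

**Proposition 7:** *Fix $C$, and let $d\ge2$, $\sigma\ge1$ and $0<\delta<1$. On $\sigma$-generated instances, $d^{O(\sigma^2/\delta^2)}$ annotations suffice to misclassify an expected fraction at most $\delta$ of $D$.*

**Proof sketch:** Approximate the generators by Hermite polynomials, as in [14]. A net of these gives a small finite family of classifiers. $\square$

Thus classes with the same bound on the Poincaré constant can have very different costs:

| Connectivity | Generated classes: sufficient | Connected classes: necessary in the worst case |
|---|---|---|
| large constant $\sigma$ | $d^{O(\sigma^2)}$ | $d^{\exp(\Omega(\sigma^2))}$ |
| $\sigma^2=A\ln d$ | $d^{O(\log d)}$ | $\exp(\Omega(d/\log d))$ |
| $\sigma=d^\alpha$, $0<\alpha<1/2$ | $\exp(O(d^{2\alpha}\log d))$ | $\exp(\Omega(\alpha d))$ |

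## 6 Side Information and Distribution Learning

*Weak supervision.* The answers in Theorem 1 need not be labels. They may encode labeling functions, correction rules or network weights, in any encoding fixed in advance.

Take $n=\lfloor N(d,\sigma)\rfloor$. With probability $1-o(1)$, no model with a description of at most $n/4$ symbols has accuracy $1/2$ or more on $D$. Expansion and separation therefore do not imply that a concise accurate model exists.

*Augmented views.* In the hard instances, write $x_i=f_{y_i}(z_i)$. Suppose each sample also comes with $T\ge1$ views
$$f_{y_i}(z_i+u_{it})+e_{it},\qquad t=1,\dots,T.$$
The errors $e_{it}$ are independent $N(0,\tau^2I_d/d)$ vectors, with $0<\tau\le1$. The displacements $u_{it}$ may have any joint law that is independent of the instance, labels, positions and errors. This includes random walks on the torus and fresh draws from the same class.

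**Corollary 8:** *The bound of Theorem 1 still holds when the procedure sees these views, provided $n\le\tau^2N(d,\sigma)/(14T^2)$.*

**Proof sketch:** Views of one sample may be strongly correlated. Views of different samples remain almost independent. $\square$

*Distribution learning.* Let $W_1$ denote the Wasserstein distance. For a measure on $\mathbb R^d$ with Poincaré constant at most 1, the point mass at one sample has expected $W_1$ error at most $\sqrt{2d}$.

**Corollary 9:** *Let $d$ and $\sigma$ be as in Theorem 1, and let $2n+2\le N(d,\sigma)$. Every estimator using $n$ samples has expected $W_1$ error at least $\sqrt d/(5\sigma)$ on some measure with Poincaré constant at most 1.*

**Proof sketch:** Good estimates of two classes would distinguish fresh samples from them, contradicting Lemma 5. $\square$

In particular, for each sufficiently small fixed $\varepsilon$, error $\varepsilon\sqrt d$ requires $d^{\exp(\Omega(1/\varepsilon^2))}$ samples.

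## 7 Conclusion

A constant margin, deterministic Lipschitz labels and a spectral gap within a logarithm of the Gaussian one do not make selective annotation cheap. In the worst case, they allow essentially no saving until the dataset has nearly exponential size. A guarantee of low annotation cost must use more, such as a smooth generator or a concise model.

The main open question is an upper bound for constant $\sigma$. Theorem 1 shows that if a polynomial bound exists, its degree must grow exponentially in $\sigma^2$.

## A Proof of Lemma 2

For $0<t<\rho/2$, let $g(x)$ be $(\operatorname{dist}(x,U)-t)/(\rho-2t)$, truncated to $[0,1]$. Then $g=0$ near $U$ and $g=1$ near $V$. For independent $x,x'\sim Q$,
$$Q(U)Q(V)\le\tfrac12\mathbb E(g(x)-g(x'))^2=\operatorname{Var}_Q(g)\le\frac{a\,(1-Q(U)-Q(V))}{(\rho-2t)^2}.$$
Let $t\to0$ to get the first claim.

For the second, let $0<Q(U)\le1/2$ and $\rho=2\sqrt a$. Let $V$ be the complement of the $\rho$-neighborhood of $U$. If this neighborhood had measure below $\frac32Q(U)$, then $Q(V)\ge1/4$. The first claim would give $Q(U)/4\le Q(U)/8$, a contradiction. $\square$

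## B Proof of Lemma 3

Choose $h$ uniformly from $\{0,\dots,p-1\}^m$.

*(1) Short vectors.* Every vector in $B_r\cup S_w$ is nonzero modulo $p$, so it lies in $\Lambda$ with probability $1/p$. Thus $\Pr[\Lambda\cap B_r\ne\emptyset]\le|B_r|/p<1/4$.

*(2) Pairwise independence.* Let $S'$ contain one vector from each pair $\pm\xi$ in $S_w$. Two distinct vectors of $S'$ are linearly independent over $\mathbb R$, so they have a nonzero $2\times2$ minor. Its absolute value is at most the product of their lengths, which is $w<p$. They are therefore independent modulo $p$, and so are the events that they lie in $\Lambda$.

*(3) Isotropy.* Put $\mu=|S_w|/(2p)\ge8m^2$ and $H=\sum_{\xi\in S'\cap\Lambda}\xi\xi^\top$. The set $S_w$ is invariant under permutations and sign changes of coordinates, so $\mathbb EH=(\mu w/m)I$.

Since $\|\xi\xi^\top\|_F=w$, pairwise independence gives $\mathbb E\|H-\mathbb EH\|_F^2\le\mu w^2$. By Markov's inequality,
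$$\Pr\Big[\|H-\mathbb EH\|_F>\frac{\mu w}{2m}\Big]\le\frac{4m^2}{\mu}\le\frac12.$$

Hence some $h$ satisfies both $\Lambda\cap B_r=\emptyset$ and
$$\frac{\mu w}{2m}I\preceq H\preceq\frac{3\mu w}{2m}I.$$
As $\operatorname{tr}H=wM$, we get $\mu/2\le M\le3\mu/2$. Dividing $H$ by $M$ gives (1). $\square$

## C Proof of Lemma 4

We use two published facts. Let $X$ be a subset of a Euclidean ball of radius $\rho$ about the origin. Let $\omega(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle$, with $g$ standard Gaussian. The constants $K_1,K_2,K_3$ below are absolute.

- *Matrix deviation* [19]. If $G$ has $d$ rows and independent $N(0,1/d)$ entries, then with probability at least $1-2e^{-u^2}$,
$$\sup_{x\in X}\big||Gx|-|x|\big|\le K_1\frac{\omega(X)+u\rho}{\sqrt d}.$$
- *Dudley's inequality* [20, Theorem 8.1.3]. If $\mathcal N(X,t)$ is the covering number at radius $t$, then $\omega(X)\le K_2\int_0^{\infty}\sqrt{\ln\mathcal N(X,t)}\,dt$.

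*(1) Covering numbers.* Let $L=\sqrt{3w/m}$. For a unit vector $v$, the derivative of $\Phi$ satisfies
$$|D\Phi(z)v|^2=\frac1M\sum_{\xi\in\Xi}\langle\xi,v\rangle^2\in[L^2/9,\ L^2]\tag{2}$$
by (1). Each $\xi\in\Xi$ is an integer vector, so $\|\xi\|_1\le|\xi|^2=w$. Moving from $z$ to $z'$ therefore rotates each coordinate pair by an angle at most $w\|z-z'\|_\infty$. For unit vectors $v,v'$ this gives
$$|\Phi(z)-\Phi(z')|\le w\|z-z'\|_\infty,$$
$$|D\Phi(z)v-D\Phi(z')v'|\le L|v-v'|+Lw\|z-z'\|_\infty.$$

Consider the sets
$$X_0=\{\Phi(z)\},\qquad X_1=\{(\Phi(z),-\Phi(z'))\},\qquad X_2=\{D\Phi(z)v:|v|=1\},$$
with $\rho=1,\sqrt2,L$ respectively. Use a grid on $\mathbb T$ and a net on the unit sphere of $\mathbb R^m$. For $0<\epsilon\le2$, each set then has $\rho\epsilon$-covering number at most $(K_3w/\epsilon)^{2m}$. Dudley's inequality gives $\omega(X_i)=O(\rho\sqrt{m\ln(2w)})$.

*(2) Projection.* Apply matrix deviation to each $G_j$ on $X_0$ and $X_2$, and to each concatenation $[G_j\ G_k]$ with $j<k$ on $X_1$. Take $u$ to be a small constant times $\sqrt d$, and take $A_0$ large. Except with probability $2C^2e^{-\Omega(d)}$, every deviation is then at most $\rho/10$. In that case, for all $z,z'$ and $j\ne k$,
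$$|f_j(z)|\le1,\qquad|f_j(z)-f_k(z')|\ge\frac{0.9\sqrt2}{1.1}>1,\qquad\|Df_j(z)\|_{\rm op}\le L.$$
By (2), $|G_jD\Phi(z)v|\ge L/3-L/10>0$ for unit $v$. So $f_j$ is an immersion.

*(3) The Poincaré constant.* Let $g$ be Lipschitz and put $\phi=g\circ f_j$. Since $\Xi\subset\Lambda$, the function $\phi$ is invariant under translation by $2\pi h/p$. Its Fourier coefficients therefore vanish outside $\Lambda$. Every nonzero $\xi\in\Lambda$ has $|\xi|^2>r$, so Parseval's identity gives
$$\operatorname{Var}_{Q_j}(g)=\sum_{\xi\in\Lambda\setminus\{0\}}|\hat\phi(\xi)|^2\le\frac1r\,\mathbb E|\nabla\phi|^2\le\frac{L^2}r\,\mathbb E_{Q_j}|\nabla g|^2.$$
Finally, $L^2/r=3w/(mr)$. $\square$

## D Proof of Lemma 5

*(1) Comparing Gaussians.* Let $d\ge16$, $\Sigma\succeq0$ and $\Sigma_0\succeq\theta I$ with $\theta>0$. We claim that
$$\mathrm{TV}\big(N(0,\Sigma)^{\otimes d},N(0,\Sigma_0)^{\otimes d}\big)\le\frac{\sqrt d}{2\theta}\|\Sigma-\Sigma_0\|_F.\tag{3}$$

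Put $E=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$, so that $\|E\|_F\le\|\Sigma-\Sigma_0\|_F/\theta$. If $\|E\|_F>1/2$, the right side of (3) exceeds 1. Otherwise the eigenvalues $\lambda_i$ of $E$ lie in $[-1/2,1/2]$, and the relative entropy is
$$\frac d2\sum_i\big(\lambda_i-\ln(1+\lambda_i)\big)\le\frac d2\|E\|_F^2.$$
Pinsker's inequality gives (3).

*(2) The covariance of the data.* First leave the matrices $G_j$ unconditioned. Write $x_i=f_{y_i}(z_i)$ with independent uniform $z_i$. Given the $z_i$, the $d$ coordinate vectors of the data are independent, each with law $N(0,\Sigma/(1.21d))$, where
$$\Sigma_{ik}=\mathbf 1[y_i=y_k]\,\kappa(z_i-z_k),\qquad\kappa(z)=\frac1M\sum_{\xi\in\Xi}\cos\langle\xi,z\rangle.$$
The diagonal entries equal 1. The cosines are orthogonal, so for uniform $z$,
$$\mathbb E\,\kappa(z)^2=\frac1{2M}.\tag{4}$$

Hence $\mathbb E\|\Sigma-I\|_F\le n/\sqrt{2M}$. By (3) and convexity of total variation, the distance to independent Gaussian vectors is at most
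$$\frac{n\sqrt d}{2\sqrt{2M}}\le\frac1{2\sqrt d}.$$

*(3) Conditioning.* Conditioning on the event of Lemma 4 changes the law by at most $2C^2e^{-\Omega(d)}$. This is at most $1/(2\sqrt d)$ for large $d$. $\square$

## E Proof of Theorem 1

Set $A=2700A_0$ and $c=1/(96A_0)$. We first find parameters that meet the assumptions of Lemmas 3 and 4 and satisfy
$$\frac{3wd}{mr}\le\sigma^2,\qquad\frac{\sqrt M}d\ge N(d,\sigma).\tag{5}$$

Vectors in $B_r$ have $\ell_1$ norm at most $r$. So for $r\le m$,
$$|B_r|\le\binom{2m+r}{r}\le(9m/r)^r.$$

*(1) The range $A\le\sigma^2\le\ln d$.* Let $x=e^{c\sigma^2}\ge8$, and put
$$r=\lfloor x^2\rfloor,\qquad w=4r,\qquad m=\Big\lfloor\frac d{A_0\ln(8r)}\Big\rfloor.$$
Then $d\ge A_0m\ln(2w)$. Also $64\le r\le d^{1/48}$, so $m/r\ge\sqrt d\ge144$ for large $d$. We have
$$\frac{3wd}{mr}=\frac{12d}m\le24A_0\ln(8r)\le96A_0\ln x=\sigma^2.$$

Let $\beta=(9m/r)^r$. By Bertrand's postulate, choose a prime $p\in(4\beta,8\beta]$. It exceeds $r$, $w$ and $4|B_r|$. Counting vectors with entries in $\{0,\pm1\}$ gives
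$$|S_w|\ge2^{4r}\binom m{4r}\ge(m/2r)^{4r}.$$
Therefore
$$\frac{|S_w|}p\ge\frac18\Big(\frac{(m/r)^3}{144}\Big)^r\ge\frac{d^r}8\ge16m^2.$$
Lemma 3 gives $M\ge d^r/32$. Since $r/4\ge x^2/8\ge x$, we obtain $\sqrt M/d\ge d^{r/4}\ge d^x$. This proves (5).

*(2) The range $A\ln d\le\sigma^2\le d$.* Let $x=\sigma/\sqrt{A\ln d}\ge1$, and put
$$K=\lfloor x\rfloor,\qquad m=\Big\lfloor\frac d{3A_0\ln d}\Big\rfloor,\qquad r=\lfloor m/144\rfloor.$$
Nonzero vectors in $\{-K,\dots,K\}^m$ have squared length between 1 and $K^2m\le d^2$. So some $w\le K^2m$ satisfies
$$|S_w|\ge\frac{(2K+1)^m-1}{d^2}.$$
We have $\ln(2w)\le3\ln d$, and hence $d\ge A_0m\ln(2w)$. For large $d$, also $r\ge d/(900A_0\ln d)$, and so
$$\frac{3wd}{mr}\le\frac{3K^2d}r\le AK^2\ln d\le\sigma^2.$$

The function $t\mapsto(9m/t)^t$ increases on $(0,m]$. Thus $|B_r|\le1296^{m/144}\le e^{m/20}$. Choose a prime $p\in(4e^{m/20},8e^{m/20}]$. It exceeds $r$ and $w$ for large $d$.

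Since $(2K+1)/(K+1)\ge3/2>e^{1/20}$, for large $d$ we get
$$\frac{|S_w|}{4p}\ge d^3(K+1)^m.$$
Lemma 3 applies and gives $\sqrt M/d\ge(K+1)^{m/2}$. Finally, $(K+1)^4\ge2x^2$ and $m\ge d/(4A_0\ln d)$. Hence
$$\ln\frac{\sqrt M}d\ge\frac{d}{32A_0\ln d}\ln(2x^2),$$
which proves (5). For $K=1$ the Poincaré constant is at most $3/r=O(1/m)$, as stated in Section 3.2.

*(3) Accuracy.* By (5), the hard distribution is supported on $\sigma$-connected instances, and Lemma 5 applies to every $n\le N(d,\sigma)$. So $(D,y)$ is within $d^{-1/2}$, in total variation, of a pair in which $y$ is uniform on $[C]^n$ and independent of $D$.

Work with this independent pair, and fix $D$ and the procedure's coins. Each answer string $v\in[C]^b$ determines predictions $p_i^v$, and
$$\mathbb E_y\prod_{i=1}^np_i^v(y_i)=C^{-n}.$$
Accuracy at least $(b+s)/n$ means that this product is at least $C^{b+s-n}$. By Markov's inequality, that has probability at most $C^{-b-s}$.

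A union bound shows that *some* answer string reaches this accuracy with probability at most $C^{-s}$. This event depends only on $D$, $y$ and the coins. Returning to the true law therefore adds at most $d^{-1/2}$. $\square$

## F Proofs of Propositions 6 and 7

**Proposition 6(a).** Annotate a maximal subset of $D$ with pairwise distances at least 1. By a volume comparison it has at most $3^d$ points. Every other sample is at distance less than 1 from one of them, and so has the same label.

**Proposition 6(b).** Link samples at distance less than 1. Every component lies in one class. Annotate one sample in each of the $C$ largest components, label those components, and predict uniformly elsewhere. The accuracy equals the fraction of samples in these components.

Partition the unit ball into at most $17^d$ cells of diameter at most $1/4$. Call a cell *heavy* for class $j$ if its $Q_j$-measure is at least $\delta17^{-d}$. The other cells have total measure at most $\delta$. Join heavy cells at distance less than $1/2$, and call the resulting components *groups*.

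Split the groups into two parts $U,V$ in any way. Lemma 2, with $a\le1$ and $\rho=1/2$, gives
$$Q_j(U)Q_j(V)\le4\delta.$$
If every group had measure at most $1/2$, some union of groups would have measure in $[1/4,1/2]$. The product would then be at least $\frac14(\frac12-\delta)>4\delta$. So one group has measure above $1/2$, and the other groups have total measure at most $8\delta$. The large group therefore has measure at least $1-9\delta$.

Since $n\ge R\ln R$, with probability at least $1-\delta$ every heavy cell of every class contains a sample of that class. In that case, the class-$j$ samples in the large group of class $j$ lie in one component. The $C$ largest components thus contain an expected fraction at least $1-10\delta$ of $D$. $\square$

**Proposition 7.** Write a generator as a map $\Psi$ of a standard Gaussian vector in $\mathbb R^d$. It is $\sigma/\sqrt d$-Lipschitz, so $\mathbb E\|D\Psi\|_F^2\le\sigma^2$. If $\Psi_k$ is its Hermite component of degree $k$, then
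$$\sum_kk\|\Psi_k\|_{L^2}^2=\mathbb E\|D\Psi\|_F^2\le\sigma^2.$$
Put $\epsilon=\delta/16$ and $q=\lceil\sigma^2/\epsilon^2\rceil$. Truncation at degree $q$ has $L^2$ error at most $\epsilon$.

The truncations lie in the unit ball of a space of dimension at most $k_0=d(d+1)^q$. This ball has an $\epsilon$-net of size at most $(3/\epsilon)^{k_0}$. Sort instances by the net points nearest to their $C$ truncations, and choose one representative instance of each type. Let $\mathcal H$ consist of the classifiers that predict the nearest class support of a representative. Then $\ln|\mathcal H|\le Ck_0\ln(3/\epsilon)$.

The generators of an instance and of its representative are within $4\epsilon$ in $L^2$. The representative's classifier can err only at distance at least $1/2$ from its own support of the correct class. By Markov's inequality, its error rate is at most $8\epsilon=\delta/2$.

Annotate the first $O(\ln(2|\mathcal H|)/\delta^2)$ samples, or all of $D$ if it is smaller. Label the rest with a classifier in $\mathcal H$ of least empirical error. By Hoeffding's inequality and a union bound, its expected error rate is at most $\delta$. $\square$

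## G Proofs of Corollaries 8 and 9

**Corollary 8.** Repeat Appendix D, now given the positions and the displacements. There are $n(T+1)$ vectors. Let $\Sigma_0$ keep only the diagonal blocks of their normalized covariance $\Sigma$, one block for each sample and its views. These blocks depend on the displacements, but not on the labels or the positions.

Consider a unit vector $(a_0,a)$ in one block, where $a_0$ weights the sample and $a\in\mathbb R^T$ weights its views. By the triangle inequality, the quadratic form of the block is at least
$$(|a_0|-\sqrt T|a|)_+^2+\tau^2|a|^2.$$
If $|a|\ge1/(3\sqrt T)$, this is at least $\tau^2/(9T)$. Otherwise it is at least $1/9$. So $\Sigma_0\succeq\theta I$ with $\theta=\tau^2/(9T)$.

Each entry outside the blocks is either zero or a value of $\kappa$ at a uniform point. By (4),
$$\mathbb E\|\Sigma-\Sigma_0\|_F\le\frac{n(T+1)}{\sqrt{2M}}.$$
By (3) and (5), the total variation distance to a law that does not depend on the labels is at most
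$$\frac{7nT^2}{\tau^2}\sqrt{\frac dM}\le\frac1{2\sqrt d}.$$
Step (3) of Appendix D and step (3) of Appendix E now apply unchanged. $\square$

**Corollary 9.** Take $C=2$. Suppose an estimator has expected $W_1$ error at most $\epsilon$ on every $\sigma$-connected measure.

Draw a hard instance, and form estimates $\hat Q_1,\hat Q_2$ from $n$ samples of each class. By Kantorovich duality, choose a 1-Lipschitz $g$ with
$$\mathbb E_{\hat Q_1}g-\mathbb E_{\hat Q_2}g=W_1(\hat Q_1,\hat Q_2).$$
Draw fresh $x\sim Q_1$ and $x'\sim Q_2$. Since $W_1(Q_1,Q_2)\ge1$, the triangle inequality gives
$$\mathbb E[g(x)-g(x')]\ge\mathbb E\,W_1(\hat Q_1,\hat Q_2)-2\epsilon\ge1-4\epsilon.$$

Truncate $g(x)-g(x')$ to $[-2,2]$. This changes nothing on the unit ball. If all $2n+2$ samples were independent and identically distributed Gaussians, the truncated statistic would have mean zero by symmetry. Lemma 5 therefore gives $1-4\epsilon\le4d^{-1/2}$, so $\epsilon>1/5$ for large $d$.

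Scaling space by $\sqrt d/\sigma$ turns $\sigma$-connected measures into measures with Poincaré constant at most 1. It multiplies $W_1$ by the same factor, which gives the claim. $\square$
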